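# A phase transition in the number of Ricardian equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the long-run equilibria of Ricardo's model of extensive cultivation with $n$ lands, when the interest charges on capital goods are independent Gaussian variables of standard deviation $\sigma/\sqrt n$. In a closed economy with Gaussian labour costs, let demand require a share $\varphi$ of the lands, below an explicit ceiling. If $\sigma^2\varphi<1$, the mean number of equilibria has an explicit finite limit, and the Ricardo-Lemke algorithm finds all of them with high probability. If $\sigma^2\varphi>1$, their number is $e^{n\Theta+o(n)}$ with high probability, for an explicit $\Theta>0$. In a corn-importing economy with equal labour costs, with high probability the equilibrium is unique if $\sigma<\sqrt2$, and there are exponentially many if $\sigma>\sqrt2$. The lower bounds come from a truncation of the signed count behind the oddity theorem.

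**Keywords.** Linear complementarity, oddity, random economy, Ricardo, uniqueness

**JEL classification.** B12, C61, C62

## 1 Introduction

As the demand for corn grows, Ricardo's economy takes new lands into cultivation. Bidard (2012) recognised the parametric Lemke algorithm in that process. He showed that, within a certain domain of demands, the equilibria carry signs which generically add up to one. Their number is therefore odd. This does not say how large the number usually is, or whether the algorithm finds every equilibrium. We answer the first question for a family of large random economies, and the second below a critical demand.

There are $n$ lands. The capital coefficients are independent Gaussian variables, and their standard deviation multiplied by the rate of profit is $\sigma/\sqrt n$. In a closed economy with Gaussian labour costs, let demand require a share $\varphi$ of the lands, below a ceiling given in Section 2, and put $\chi=\sigma^2\varphi$. With probability tending to one:

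- if $\chi<1$, the equilibria are few, and the algorithm passes through all of them;
- if $\chi>1$, their number is $\exp\left(n\,\dfrac{\chi\log\chi-\chi+1}{2\sigma^2}+o(n)\right)$.

In a corn-importing economy with equal labour costs, the passage from uniqueness to exponential multiplicity occurs at $\sigma=\sqrt2$.

The difficulty is to prove multiplicity for most economies, since a large mean could be due to rare ones. The oddity theorem suggests a way. Write the signed count as $\sum\Delta/|\Delta|$, where $\Delta$ is the Jacobian determinant at an equilibrium. Replace the numerator by the first few terms of an expansion in principal minors. We show that the new sum remains close to a nonzero constant, although its terms have become exponentially small. There must then be exponentially many terms.

Section 2 defines the economies and Section 3 computes the mean number of equilibria. Sections 4 and 5 treat the two sides of the threshold. Section 6 discusses the economic meaning of the results and earlier work.

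*Notations:* $x^+$ is the positive part of $x$, $|x|$ its Euclidean norm, and $\mathbf 1$ the vector of ones. As in Bidard (2012), $x\ge0\ [y]$ means that $x$ and $y$ are nonnegative and complementary. $E_i(M)$ is the sum of the principal minors of order $i$ of $M$, and $\|M\|$ is its operator norm. Limits refer to $n\to\infty$. "With high probability" (whp) means with probability tending to one. A *negligible* quantity is $O(n^{-c})$ for every $c$.

## 2 The random economy

Each of $n$ lands yields one unit a year of a storable raw produce, whose price is the rent $\rho_i$ of that land. Method $i$ turns one unit of produce $i$ into one unit of corn. It uses $l_i$ units of labour and keeps a permanent stock $K_{ij}$ of each produce $j$, on which the rate of profit $r$ is due. Given a demand $d$, an equilibrium consists of activity levels $z$, rents $\rho$ and a price of corn $p$ such that

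$$\mathbf 1\cdot z-d\ge0\ [p],\qquad \mathbf 1-z\ge0\ [\rho],\qquad l+\rho+rK\rho-p\mathbf 1\ge0\ [z].\tag{1}$$

This is Bidard's problem with $A=[\mathbf 1,-I]$, $A+B=r[0,K]$, $q_1=(-d,\mathbf 1)$ and $q_2=l$. We fix $\sigma>0$, put $s=\sigma/\sqrt n$, and assume:

**(H₁)** The $K_{ij}$ are independent $\mathcal N(\bar K,\tau^2)$ variables, with $r\tau=s$ and $\bar K\ge3\tau\sqrt{\log n}$.

One of two alternative assumptions completes the model.

**(H₂)** *Closed economy.* The $l_i$ are independent $\mathcal N(\bar l,1)$ variables, independent of $K$, with $\bar l\ge3\sqrt{\log n}$. Demand satisfies $k<d<k+1$, where $k=\lfloor\varphi n\rfloor$ and $\varphi\in(0,1)$ is fixed.

**(H₃)** *Open economy.* The $l_i$ have a common positive value. An additional method, importation, supplies corn without land or stocks and costs one more unit of labour. Demand exceeds $n$.

All coefficients are positive whp. Let $G$ be a standard Gaussian $n\times(n+1)$ matrix with columns $G_0,\dots,G_n$. We write $rK=r\bar K\mathbf 1\mathbf 1^T-W$ with $W=s[G_1,\dots,G_n]$ and, in the closed economy, $l=\bar l\mathbf 1-G_0$. Consider the equation

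$$y=G\zeta(y),\qquad \zeta(y)=(\eta,\ s\rho(y)),\qquad \rho(y)=(y-a(y)\mathbf 1)^+.\tag{2}$$

In the closed economy, $\eta=1$ and $a(y)$ is the $(k+1)$th largest component of $y$. In the open economy, $\eta=0$ and $a$ is the constant $1$ or $-1$; we count both signs and require $\rho(y)\neq0$. Let $N$ be the number of solutions.

The map $y\mapsto y-G\zeta(y)$ is affine on *cells*. A cell is given by the support $S$ of $\rho(y)$ and, in the closed economy, by the marginal land $j$ for which $y_j=a(y)$. The Jacobian on a cell is

$$\Delta=\det(I-W_{SS}+\mathbf 1W_{jS})\ \ \text{(closed)},\qquad \Delta=\det(I-W_{SS})\ \ \text{(open)}.$$

Almost surely these determinants are nonzero, and no solution lies on the boundary of a cell. Indeed, a boundary solution confines $G_0$, or a row of $W$ outside $S$, to a null set.

**Lemma 1** *Almost surely, when $K$ and $l$ are positive, $N$ is the number of equilibria. In the open economy, $N\ge1$ almost surely.*

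**Proof.** Put $x=p\mathbf 1-l-rK\rho$. The last two conditions in (1) say that $\rho=x^+$ and $0\le z\le\mathbf 1$, with $z_i=1$ if $x_i>0$ and $z_i=0$ if $x_i<0$.

In the closed economy some method operates, so $p>0$ and $\mathbf 1\cdot z=d$. This is possible exactly when the $(k+1)$th largest component of $x$ is zero. Since $x$ differs from $y=G_0+W\rho$ by a multiple of $\mathbf 1$, we obtain (2). Conversely, a solution of (2) determines $z$ and the positive price $p=l_j+r(K\rho)_j$.

In the open economy imports fix $p$. The equilibria are the solutions of $\rho=(\mathbf 1-rK\rho)^+=(W\rho-a\mathbf 1)^+$, where $a=r\bar K\,\mathbf 1\cdot\rho-1$. Here $\rho\ne0$, and $a\ne0$ because $\Delta\neq0$. Division by $|a|$ gives (2). Conversely, a solution of (2) satisfies $r\bar K\,\mathbf 1\cdot\rho-a=\rho_i+r(K\rho)_i>0$ for $i\in S$, and division by that number gives an equilibrium.

Finally, $N$ does not depend on $\bar K$. For large $\bar K$, Brouwer's theorem applies to $\rho\mapsto(\mathbf 1-rK\rho)^+$ on $[0,1]^n$. ∎

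In the closed economy, subtracting the marginal method from the others shows that $\Delta=\det(-\bar B_I)/\det\bar A_I$ in Bidard's notation. The *negative* equilibria, those with $\Delta<0$, thus correspond to his antitone moves.

For a standard normal variable $\xi$, let

$$m_0(b)=\mathbb P(\xi>b),\qquad m_1(b)=\mathbb E(\xi-b)^+,\qquad m_2(b)=\mathbb E[((\xi-b)^+)^2].$$

Integration by parts gives $\mathbb E[\xi(\xi-b)^+]=m_0$, hence $m_2=m_0-bm_1$. Also $m_2'=-2m_1$.

In the closed economy we define $b$ by $m_0(b)=\varphi$, and we assume the ceiling on demand

$$\kappa:=\sigma^2m_2(b)<1.$$

In the open economy we define $b$ by $\sigma^2m_2(b)=1$. In both cases we put

$$\chi=\sigma^2m_0(b),\qquad \Theta(\chi)=\frac{\chi\log\chi-\chi+1}{2\sigma^2}\ \text{ if }\chi>1,\qquad \Theta(\chi)=0\ \text{ otherwise.}$$

In the open economy, the conditions $\chi>1$, $b>0$ and $\sigma>\sqrt2$ are equivalent. In the closed economy, $\kappa<1<\chi$ holds on an interval of demands whenever $\sigma>\sqrt2$. For $\sigma=2$, that interval runs from $\varphi=0.25$ to about $0.34$.

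## 3 The mean number of equilibria

We use four standard tools.

**(T₁)** *Kac-Rice formula* (Azaïs and Wschebor, 2009, Chapter 6, applied on each product of cells). Let $Y$ have columns $y^1,\dots,y^h$, with $h=1$ or $2$. Let $Z$ have columns $\zeta(y^\alpha)$, and put $\Gamma=Z^TZ$. Let $p(Y)$ be the density at $Y$ of a matrix with independent $\mathcal N(0,\Gamma)$ rows. For a measurable $F\ge0$ which vanishes when $\Gamma$ is singular,

$$\mathbb E\sum_{Y:\,GZ=Y}F(Y,G)=\int\mathbb E_Y\Big[F(Y,G)\prod_\alpha|\Delta(y^\alpha)|\Big]p(Y)\,dY.$$

Here $\mathbb E_Y$ is expectation conditional on $GZ=Y$. Under that law,

$$G=\tilde G+(Y-\tilde GZ)\Gamma^{-1}Z^T,\qquad\tilde G\text{ standard Gaussian}.\tag{3}$$

**(T₂)** *Vapnik-Chervonenkis inequalities* (Vapnik, 1998, Chapters 4 and 5). Let $P_n$ be the empirical distribution of $n$ independent points drawn from the standard Gaussian law $P$ on $\mathbb R^h$. Call the sample *regular* if its entries are bounded by $\log n$ and

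$$|(P_n-P)(f1_{\mathcal R})|\le n^{-0.45},\qquad |(P_n-P)(\mathcal R)|\le n^{-0.45}\big(P(\mathcal R)^{1/2}+n^{-0.45}\big)$$

for every monomial $f$ of degree at most two and every intersection $\mathcal R$ of two half-spaces. Irregular samples have negligible probability.

**(T₃)** Let $H$ be a standard Gaussian matrix of order $k$, with $ks^2\to\chi$. Then:

- for fixed $i$, $\|(sH)^i\|\le(i+1)\chi^{i/2}+o(1)$ whp (Bai and Yin, 1986);
- if $\chi>1$, $n^{-1}\log|\det(I-sH)|\to\Theta(\chi)$ in probability; this is the logarithmic potential of the circular law (Bordenave and Chafaï, 2012, Section 4);
- the least singular value of $F-sH$ exceeds $n^{-3}$ whp, uniformly in the deterministic matrix $F$ (Sankar, Spielman and Teng, 2006).

**(T₄)** Let $H$ be a standard Gaussian matrix with $k\le n$ rows and at most $n+1$ columns. Let $u_{i+1}=F_i\,sHu_i$, where $u_0$ and the matrices $F_i$ are deterministic and bounded. For fixed $i,i'$ and bounded deterministic $f$, in probability,

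$$f\cdot sHu_i\to0,\qquad sHu_i\cdot sHu_{i'}-ks^2\,u_i\cdot u_{i'}\to0.$$

To see this, orthonormalise $u_0,u_1,\dots$. Each new basis vector depends only on the images of the previous ones under $H$, so these images are independent standard Gaussian vectors.

Now let $g\in\mathbb R^n$ be standard Gaussian. For the closed economy, put

$$\kappa(g)=s^2|\rho(g)|^2,\qquad e=\rho(g)_S/|\rho(g)|,\qquad \Lambda=I-\kappa(g)ee^T.$$

For the open economy, let $b(g)$ be the unique root of $s|(g-b\mathbf 1)^+|=1$. Let $S$ be the support of that positive part, $k(g)=|S|$, and $c(g)\ge n^{-1/2}$ the cosine of its angle with $\mathbf 1_S$.

**Lemma 2** *Let $H$ and $g'$ be an independent standard Gaussian matrix and vector. In the closed economy, for any $k$,*

$$\mathbb EN=\mathbb E\Big[1_{\kappa(g)<1}\,\big|\det\big(I-s(H-\mathbf 1g'^T)\Lambda^{-1/2}\big)\big|\Big],\tag{4}$$

*where $H$ has order $k$ and the determinant carries the sign of the solution. In the open economy,*

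$$\mathbb EN=\mathbb E\big|\det\big(I-sH\,\mathrm{diag}(1/c(g),1,\dots,1)\big)\big|,\tag{5}$$

*where $H$ has order $k(g)-1$. Solutions with a given property are counted by inserting its indicator, with $g=y/|\zeta(y)|$.*

**Proof.** We apply (T₁) and change variables to $g=y/|\zeta(y)|$.

In the closed economy $\rho$ is positively homogeneous. The change of variables is therefore a bijection onto $\{\kappa(g)<1\}$, with inverse $y=g/\sqrt{1-\kappa(g)}$ and Jacobian $|\zeta|^{-n}(1-\kappa(g))$. By (3), the rows $W_{iS}$ are independent, with means $y_is^2\rho_S^T/|\zeta|^2$ and covariance $s^2\Lambda$. Since $y_S-y_j\mathbf 1=\rho_S$, the determinant $\Delta$ has the law of $\det(\Lambda-s(H-\mathbf 1g'^T)\Lambda^{1/2})$. The factor $\det\Lambda=1-\kappa(g)$ cancels that of the Jacobian.

In the open economy, the change of variables is a bijection onto $\{b(g)\neq0\}$, with $b(g)=a/|\zeta|$. Its Jacobian has absolute value $|\zeta|^{-n}\,\mathbf 1\cdot\rho/|\rho|^2$. Choose orthonormal bases $O_1$ of $\rho_S^\perp$ and $O_2$ of $\mathbf 1^\perp$ with $O_2^TO_1=\mathrm{diag}(c(g),1,\dots,1)$. Since $(I-W_{SS})\rho_S=-a\mathbf 1$,

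$$|\Delta|=\frac{\sqrt{|S|}}{|\rho|}\,\big|\det\big(O_2^T(I-W_{SS})O_1\big)\big|.\tag{6}$$

The conditioning does not affect $O_2^TW_{SS}O_1$. Dividing (6) by $\mathbf 1\cdot\rho/|\rho|^2$ gives (5). ∎

**Lemma 3** *Given $g$, the determinants in (4) and (5) have mean one. Their second moments are at most $D_k/(1-\kappa(g))$ and $D_{k(g)}/c(g)^2$ respectively, where*

$$D_k=\sum_{i=0}^k(i+1)s^{2i}\frac{k!}{(k-i)!}=O(n^2)\,e^{2n\Theta(ks^2)}.$$

*If $ks^2<1$, then $D_k\le(1-ks^2)^{-2}$. Moreover $\mathbb E[1_{\kappa(g)<1}(1-\kappa(g))^{-3/4}]=O(\sqrt n)$.*

**Proof.** Distinct minors of $H$ are orthogonal, and a minor of order $i$ has second moment $i!$. By the Cauchy-Binet formula, $\det(I-sUHV)$ has mean one and second moment $\sum_is^{2i}i!\,E_i(VUU^TV^T)$.

In (4), $UU^T=I+\mathbf 1\mathbf 1^T$, whose principal minors of order $i$ equal $i+1$. In (5), $U=I$. In both cases $V$ is symmetric, with one eigenvalue $\|V\|\ge1$ and all others equal to one. It therefore multiplies $E_i$ by at most $\|V\|^2$.

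The largest of the numbers $s^{2i}k!/(k-i)!$ is the product of the factors $is^2>1$ with $i\le k$. Comparing its logarithm with an integral gives the bound on $D_k$.

Finally, given the direction of $g$, $\kappa(g)$ is a constant multiple of $|g|^2$, and $\log|g|^2$ has a density bounded by $O(\sqrt n)$. ∎

By Hölder's inequality, an event of negligible probability thus makes a negligible contribution to (4) or (5) as long as $ks^2\le1$.

**Lemma 4** *Fix $\chi_0<1$ and $L$. Let $H$ have order $k\le\chi_0/s^2$ and let $X=sH(I+cee^T)+fe^T$, where $|e|=1$, $|c|\le L$, $|f|\le L$ and $|e\cdot f|\le\chi_0$. There is an integer $i$, depending only on $\chi_0$ and $L$, such that $\|X^i\|\le1/2$ outside an event of uniformly negligible probability. In particular $\det(I-X)>0$ outside that event.*

**Proof.** Write $X=sH+\tilde fe^T$ with $\tilde f=f+csHe$, and expand $X^i$. By (T₄), the terms containing a factor $e^T(sH)^\alpha\tilde f$ with $\alpha\ge1$ tend to zero. The other terms are $(sH)^i$ and

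$$(sH)^\alpha\tilde f\,(e\cdot\tilde f)^\beta\,e^T(sH)^\gamma,\qquad\alpha+\beta+\gamma=i-1.$$

By (T₃), whp $\|X^i\|\le(i+1)\chi_0^{i/2}+4Li^4\chi_0^{(i-1)/2}+o(1)$. This is below $1/4$ for a large fixed $i$.

The convex set $\{\|sH\|\le3\}$ has a negligible complement. On that set, $\|X^i\|$ is an $O(s)$-Lipschitz function of $H$. Gaussian concentration completes the proof. ∎

## 4 Oddity and uniqueness below the threshold

**Theorem 1** *In the closed economy, let $\chi<1$ and $\kappa<1$.*

*(i) With $\nu=\big(\chi+\sigma^4m_1(b)^2/(1-\kappa)\big)/(1-\chi)$,*

$$\mathbb EN\to\mathbb E|1+\sqrt\nu\,\xi|.$$

*The mean number of negative solutions tends to $\mathbb E(-1-\sqrt\nu\,\xi)^+>0$.*

*(ii) Let $\varphi'>\varphi$ satisfy the same two inequalities. Run the Ricardo-Lemke algorithm from a negative demand to $\lfloor\varphi'n\rfloor+\frac12$. Whp it reaches that value and passes through every equilibrium at $d$, so that $N$ is odd. Its mean number of steps is $O(n)$.*

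**Proof.** Put $k'=\lfloor\varphi'n\rfloor$. For regular $g$, (T₂) gives, uniformly over all levels $0\le k\le k'+1$,

$$m_0(a(g))=k/n+o(1),\qquad\kappa(g)=\sigma^2m_2(a(g))+o(1),\qquad s^2\rho(g)\cdot g=ks^2+o(1).\tag{7}$$

Irregular $g$ may be ignored. By Lemma 3, the mean number of solutions is bounded uniformly over these levels. This proves the bound on the number of steps.

(i) Put $V=\Lambda^{-1/2}$ and $X=sHV$. The determinant in (4) equals $\det(I-X)(1+g'\cdot u)$, where

$$u=sV(I-X)^{-1}\mathbf 1=\sum_{i\ge0}u_i,\qquad u_0=sV\mathbf 1,\qquad u_{i+1}=VsHu_i.$$

By Lemma 4, whp $\det(I-X)>0$ and the series has a uniformly geometric tail. By (T₄), the $u_i$ are asymptotically orthogonal, with $|u_i|^2-\chi^i|u_0|^2\to0$. Moreover

$$|u_0|^2=ks^2+\frac{s^4(\mathbf 1\cdot\rho(g))^2}{1-\kappa(g)}\to(1-\chi)\nu.$$

Hence $|u|^2\to\nu$ in probability. We integrate over $g'$, and use $\mathbb E\det(I-X)=1$ and the uniform integrability given by Lemma 3 and its proof. This yields the limit of $\mathbb EN$. The mean signed count is $\mathbb P(\kappa(g)<1)\to1$, which yields the second limit.

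(ii) Treat $a$ as a free parameter in $y=G_0+W(y-a\mathbf 1)^+$. For each $S$, the solutions with $y_i\ge a$ on $S$ and $y_i\le a$ elsewhere correspond to an interval of values of $a$. Call it the *edge* $S$.

An equilibrium $(S,j)$, of level $|S|$, joins the edges $S$ and $S\cup\{j\}$. Every finite end of an edge is an equilibrium. A pivot of the algorithm moves the prices along an edge, so the algorithm follows the path which begins with the unbounded edge $\emptyset$. Three properties hold whp.

(a) *Along any path, $a$ is monotone as long as the level is at most $k'$.* Let $S'$ be $S$ or $S\cup\{j\}$. Under $\mathbb E_y$, the matrix $W_{S'S'}$ has the form in Lemma 4, with $f=\sqrt{\kappa(g)}\,sg_{S'}$ and $e\cdot f=s^2\rho(g)\cdot g$. By (7) and Lemma 2, whp both determinants $\det(I-W_{S'S'})$ are positive at every equilibrium of these levels. On the edge $S'$, Cramer's rule gives $y_j-a$ the slope $-\Delta/\det(I-W_{S'S'})$ in $a$. The two slopes have the same sign, while $y_j-a$ has opposite signs on the two edges. The edges thus lie on opposite sides of the equilibrium.

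(b) *The value of $a$ is larger at every equilibrium of level $k$ than at every equilibrium of level $k'$.* Whp all these equilibria have regular $g$. Their values of $a$ are then close to $b/\sqrt{1-\sigma^2m_2(b)}$, where $m_0(b)$ is $\varphi$ or $\varphi'$. The derivative of this expression in $b$ is $(1-\sigma^2m_0)/(1-\sigma^2m_2)^{3/2}>0$, and $b$ falls as demand rises.

(c) *No edge with $1\le|S|\le k'+1$ is unbounded.* The direction of such an edge solves the equation of the open economy, with a support of size at most $k'+1$. In (5), this requires $k(g)\le k'+1$. That in turn forces $\kappa(g)\ge1$ at level $k'+1$, which (7) excludes for regular $g$.

By (c), the algorithm reaches level $k'$. Now leave any equilibrium of level $k$ in the direction of increasing $a$. By (a) and (b), the path neither cycles nor meets level $k'$. By (c), it ends with the edge $\emptyset$. The algorithm therefore visits that equilibrium. As it starts below the demand $d$ and ends above it, it crosses $d$ an odd number of times. ∎

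**Theorem 2** *In the open economy with $\sigma<\sqrt2$, the equilibrium is unique whp.*

**Proof.** As $N\ge1$, it suffices to prove $\mathbb EN\to1$. Here $b<0$ and $\chi<1$. For a small fixed $\varepsilon$, consider the event

$$\mathcal A=\{|b(g)-b|\le\varepsilon,\ \ k(g)s^2\le1-\varepsilon,\ \ c(g)\ge\varepsilon\}.$$

Cramér's bound, applied at the thresholds $b\pm\varepsilon$, shows that its complement has probability at most $e^{-c_0n}$ for some $c_0>0$. By Lemmas 3 and 4, the contribution of $\mathcal A$ to (5) tends to one.

Outside $\mathcal A$, Lemma 3 disposes of the values of $k=k(g)$ with $\Theta(ks^2)\le c_0/2$. For the other values, $x=ks^2$ exceeds one by a fixed amount, and $\sigma>1$. It remains to show that $e^{n\Theta(x)}\,\mathbb P(k(g)=k)$ is uniformly exponentially small.

Define $b_1$ by $m_0(b_1)=\sigma^{-2}$. Since $\sigma^2<2$, we have $b_1<0$. By Hoeffding's inequality,

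$$\mathbb P(k(g)=k,\ b(g)\ge b_1)\le\exp\big(-2n(x-1)^2/\sigma^4\big).$$

This suffices, because $\Theta(x)\le(x-1)^2/(4\sigma^2)\le(x-1)^2/(2\sigma^4)$.

For $t\le b_1$, put $f_t(u)=\frac12(\log x)1_{u>t}-\frac12(x-1)((u-t)^+)^2$. A Gaussian integration gives

$$\mathbb Ee^{f_t(\xi)}=1-m_0(t)+e^{-t^2(1-1/x)/2}\,m_0(t/\sqrt x)\le1-c_1,$$

where $c_1>0$ is uniform, since $m_0(t/\sqrt x)\le m_0(t)$.

Suppose that $k(g)=k$ and $b(g)<b_1$. Then $\sum_if_{b(g)}(g_i)=n\Theta(x)$. Rounding $b(g)$ down to a multiple of $1/n$ lowers this sum by at most $O(1)$. Also $b(g)\ge g_1-1/s$, so $b(g)<-n$ has probability at most $e^{-n^2/4}$ for large $n$. Markov's inequality at the $n^2$ remaining grid points bounds the probability by $O(n^2)(1-c_1)^ne^{-n\Theta(x)}$. ∎

## 5 Exponential multiplicity above the threshold

In this section $\chi>1$ and $\Theta=\Theta(\chi)$. In the open economy we use only the solutions with $a=1$. Put

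$$v=\frac1{1-\kappa},\quad\bar a(c)=b\sqrt c\quad\text{(closed)};\qquad v=\frac1{b^2},\quad\bar a(c)=1\quad\text{(open)},$$

and $a_*=\bar a(v)=b\sqrt v$. For a centred Gaussian vector $(\xi_\alpha)$ with covariance matrix $C$ of order $h$, define

$$\Psi(C)_{\alpha\beta}=\eta^2+\sigma^2\,\mathbb E\big[(\xi_\alpha-\bar a(C_{\alpha\alpha}))^+(\xi_\beta-\bar a(C_{\beta\beta}))^+\big].$$

A diagonal entry of $\Psi(C)$ depends only on the same entry of $C$. It has the fixed point $v$, with slope $\gamma\neq1$, where $\gamma=\kappa$ in the closed economy and $\gamma=\chi$ in the open one.

When both variances equal $v$, the off-diagonal entry is a function $\psi(c)$ of $c=C_{12}$. Its derivative is $\sigma^2\mathbb P(\xi_1>a_*,\xi_2>a_*)$. Thus $\psi$ is strictly convex, with $\psi(0)>0$, $\psi(v)=v$ and $\psi'(v)=\chi>1$. It has exactly one other fixed point $c_*\in(0,v)$, and

$$\lambda:=\psi'(c_*)<1.$$

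Let $C_*$ be the matrix of order $h$ with diagonal entries $v$ and off-diagonal entries $c_*$. The derivative of $\Psi$ is triangular, so

$$\det(\mathrm{Id}-D\Psi(C_*))=(1-\gamma)^h(1-\lambda)^{h-1}.\tag{8}$$

Call $y$ *typical* if the following hold within $n^{-1/3}$: both $|y|^2/n$ and $|\zeta(y)|^2$ equal $v$; $a(y)$ equals $a_*$; and the empirical distribution function of the $y_i$ equals that of $\mathcal N(0,v)$ at every point.

Fix $0<\delta<2(\chi-\lambda)/\sigma^2$. The upper bound is the probability that exactly one component of $\mathcal N(0,C_*)$ exceeds $a_*$. Call $Y$ *admissible* if its columns are typical and, for $h=2$, their supports satisfy $|S\triangle S'|>\delta n$.

For an admissible pair $(y,y')$, at least $\delta n/3$ lands lie in $S'\setminus S$, and few components of $y'$ are close to $a(y')$. Hence

$$s\,|\rho(y')_{S'\setminus S}|\ge c_\delta>0,\tag{9}$$

and symmetrically. Since $\zeta(y)$ and $\zeta(y')$ are nonnegative and have nearly equal norms, $\Gamma$ stays in a fixed compact set of positive definite matrices. Let $Q_h$ be the measure $p(Y)\,dY$ restricted to admissible $Y$.

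**Lemma 5** *The mass of $Q_h$ tends to $|1-\gamma|^{-h}(1-\lambda)^{1-h}$. Outside a set whose mass tends to zero, $\Gamma\to C_*$, and the empirical moments of degree at most two of the rows of $Y$, over any quadrant, tend uniformly to those of $\mathcal N(0,C_*)$.*

**Proof.** Let $\Xi$ be a standard Gaussian $n\times h$ matrix, and put $\hat C=\Xi^T\Xi/n$ and $Y(C)=\Xi\hat C^{-1/2}C^{1/2}$. Let $\Gamma_n(C)$ be the matrix $\Gamma$ attached to $Y(C)$. Polar decomposition expresses the mass of $Q_h$ as

$$\mathbb E\int1_{Y(C)\text{ admissible}}\ f\big(C\mid\Gamma_n(C)\big)\,dC,\tag{10}$$

where $f(\cdot\mid\Gamma)$ is the Wishart density of the empirical second-moment matrix of $n$ draws from $\mathcal N(0,\Gamma)$.

Put $D=h(h+1)/2$. Stirling's formula applied to that density gives, in our range,

$$f(C\mid\Gamma)\le Ln^{D/2}\exp(-n\|C-\Gamma\|^2/L)\tag{11}$$

for a constant $L$. It also shows that $n^{-D/2}f(\Gamma+M/\sqrt n\mid\Gamma)$ tends, locally uniformly in $M$, to a Gaussian probability density as $\Gamma\to C_*$. By (11), we may assume that $\Xi$ is regular.

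The columns of $Y(C)$ are $\Xi t_\alpha$, where the $t_\alpha$ are the columns of $\hat C^{-1/2}C^{1/2}$. Let $\theta_n(C)$ be the list of the $t_\alpha$ and the thresholds $a(\Xi t_\alpha)$. Let $\theta(C)$ be the list of the columns of $C^{1/2}$ and the numbers $\bar a(C_{\alpha\alpha})$. Then $\Gamma_n=J_n\circ\theta_n$ and $\Psi=J\circ\theta$, where

$$J_n(t,a)_{\alpha\beta}=\eta^2+\sigma^2P_n\big[(x\cdot t_\alpha-a_\alpha)^+(x\cdot t_\beta-a_\beta)^+\big],$$

and $J$ is defined with $P$ in place of $P_n$. By (T₂), the differences $\theta_n-\theta$ and $J_n-J$, as well as the Lipschitz constant of $J_n-J$, are $O(n^{-0.45})$ in our range. So $\Gamma_n-\Psi=O(n^{-0.45})$.

By (11), only matrices with $C-\Psi(C)=O(n^{-0.45})$ contribute to (10). Their diagonal entries tend to $v$, and they are uniformly nonsingular because $\Gamma_n(C)$ is. They therefore tend to $C_*$, and (8) gives $C-C_*=O(n^{-0.45})$. We may restrict (10) to the ball $\|C-C_*\|\le n^{-0.4}$. On that ball, (T₂) shows that $Y(C)$ is admissible and has the stated moments.

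On the same ball, $\theta_n-\theta$ varies by $O(n^{-0.65})$. This is clear for the $t_\alpha$ and for a constant threshold. In the closed economy, compare the half-spaces $\{x\cdot t_\alpha>a(\Xi t_\alpha)\}$ at two points of the ball. Both have empirical measure $k/n+O(1/n)$, and their symmetric difference has Gaussian measure $O(n^{-0.4})$. By (T₂), their Gaussian measures differ by $O(n^{-0.65})$. The same then holds for $a(\Xi t_\alpha)/|t_\alpha|$, which proves the claim.

As $J$ is smooth near $\theta(C_*)$, it follows that

$$C-\Gamma_n(C)=(\mathrm{Id}-D\Psi(C_*))(C-C_n)+O(n^{-0.65})$$

on the ball, for some centre $C_n=C_*+O(n^{-0.45})$. Substitute $C=C_n+M/\sqrt n$ in (10). By (11) and dominated convergence, the integral tends to the inverse of the absolute value of (8), uniformly over regular $\Xi$. ∎

For a fixed integer $T\ge2$, the *truncated determinant* of a support $S$ is

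$$\omega(S)=\sum_{i=0}^T(-1)^iE_i(W_{SS}).$$

**Lemma 6** *The moments $\mathbb E_Y\,\omega(S)^4$ are bounded uniformly over $n$ and admissible $Y$. Outside the exceptional sets of Lemma 5,*

$$\mathbb E_Y\,\omega(S)\to1-\chi\quad(h=1),\qquad\mathbb E_Y[\omega(S)\omega(S')]\to M_T\quad(h=2),$$

*where $M_T\to(1-\chi)^2(1-\lambda)$ as $T\to\infty$.*

**Proof.** The weight $\omega(S)$ is the sum of the coefficients of $1,t,\dots,t^T$ in $\det(I-tW_{SS})$. Let $\tilde W$ be formed from $\tilde G$ as $W$ is from $G$. By (3), as formal power series,

$$\det(I-tW_{SS})=\det(I-t\tilde W_{SS})\,\det\Big(I_h-t\,\Gamma^{-1}Z_S^T(I-t\tilde W_{SS})^{-1}s(Y-\tilde GZ)_S\Big).\tag{12}$$

The coefficients of the first factor are the $(-1)^iE_i(\tilde W_{SS})$. Those of different degrees are orthogonal, and

$$\mathbb E\big[E_i(\tilde W_{SS})E_i(\tilde W_{S'S'})\big]=s^{2i}\,i!\binom{|S\cap S'|}{i}.\tag{13}$$

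They are Gaussian polynomials of fixed degree and bounded variance, so all their moments are bounded. The same holds for the coefficients of the second factor, because $sY$, $Z$ and $\Gamma^{-1}$ are bounded and $\|s\tilde G\|$ has bounded moments. This proves the first assertion.

By (T₄), the second factor in (12) differs coefficientwise from $\det(I_h-t\Gamma^{-1}sZ_S^TY_S)$ by terms which tend to zero in probability. Let $S$ be the support of the first column. By Lemma 5, $sZ_S^TY_S$ tends to the matrix with entries $\sigma^2\mathbb E[f_\alpha(\xi)\xi_\beta]$, where

$$\xi\sim\mathcal N(0,C_*),\qquad f_\alpha(\xi)=(\xi_\alpha-a_*)^+\,1_{\xi_1>a_*}.$$

Gaussian integration by parts shows that this matrix is $\chi v$ for $h=1$. For $h=2$ it is

$$\begin{pmatrix}\chi&0\\ *&\lambda\end{pmatrix}C_*.$$

The second factor thus tends to $1-\chi t$ for $h=1$, which gives the first limit. For $h=2$ it tends to $R(t)=(1-\chi t)(1-\lambda t)$, and likewise for $S'$.

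Let $R_i$ be the sum of the coefficients of $R$ of degree at most $i$. The right side of (13) tends to $\lambda^i$, so $M_T=\sum_{i=0}^T\lambda^iR_{T-i}^2$. Since $R_i=R(1)$ for $i\ge2$ and $\lambda<1$, this tends to $R(1)^2/(1-\lambda)$. ∎

The factor $1-\lambda$ in Lemma 6 cancels the factor $(1-\lambda)^{-1}$ in Lemma 5. Without the weight $\omega$, the argument below would give only a probability bounded away from zero.

**Lemma 7** *For every $\varepsilon>0$ and every column $y$ of $Y$, $\mathbb P_Y\big(|\Delta(y)|<e^{n(\Theta-\varepsilon)}\big)\to0$ uniformly over admissible $Y$.*

**Proof.** Let $H$ have order $k$ with $ks^2\to\chi$. Let $F-I$ have bounded rank and polynomially bounded norm. The singular values of $F-sH$ and $I-sH$ interlace with a bounded shift of index. By (T₃), whp they all lie between fixed powers of $n$. The logarithms of the absolute determinants therefore differ by $O(\log n)$, and $n^{-1}\log|\det(F-sH)|\to\Theta$ in probability.

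The same holds for $F-sH\Lambda^{1/2}$ if $\Lambda-I$ has bounded rank and $cI\le\Lambda\le I$ for a fixed $c>0$. It suffices to multiply by $\Lambda^{-1/2}$.

By (3), the rows of $W_{SS}$ are independent, with covariance $s^2\Lambda$ where $\Lambda=I-Z_S\Gamma^{-1}Z_S^T$. The mean of $W_{SS}$ has bounded rank and norm. The least eigenvalue of $\Lambda$ is the least squared norm, outside $S$, of a unit vector in the span of $Z$.

In the closed economy that norm is bounded below, by $\eta=1$ and (9). Conditioning on the marginal row puts $\Delta$ in the required form.

In the open economy we use (6), where $\sqrt{|S|}/|\rho|$ is bounded below. The matrix $O_1^T\Lambda O_1$ is the identity for $h=1$. For $h=2$, its least eigenvalue is the squared norm outside $S$ of the unit vector in the span of $Z$ orthogonal to $\zeta(y)$. This is bounded below by (9). ∎

**Theorem 3** *Consider the closed economy with $\kappa<1<\chi$, or the open economy with $\sigma>\sqrt2$. For every $\varepsilon>0$ there is $\delta>0$ such that, whp, there are at least $e^{n(\Theta(\chi)-\varepsilon)}$ typical equilibria whose sets of rent-paying lands differ pairwise in more than $\delta n$ elements. In the closed economy,*

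$$\frac1n\log N\to\frac{\chi\log\chi-\chi+1}{2\sigma^2}\qquad\text{in probability.}$$

**Proof.** We may take $\varepsilon<\Theta/4$ and prove the first statement with $4\varepsilon$.

Call two distinct cells *neighbours* if $|S\triangle S'|\le\delta n$. A cell has at most $V=n\sum_{i\le\delta n}\binom ni$ neighbours. Choose $\delta$ so small that $\pi=1/(nV)$ exceeds $e^{-\varepsilon n}$ for large $n$.

Independently of $G$, mark the cells independently with probability $\pi$. Retain each marked cell which has no marked neighbour. A given cell is retained with probability $\pi(1-O(1/n))$. Two neighbours are never both retained. Any other two cells are both retained with probability $\pi^2(1-O(1/n))$.

Let $\mathcal E$ be the set of typical solutions which lie in a retained cell and satisfy $|\Delta|\ge e^{n(\Theta-\varepsilon)}$. Put

$$\Omega=\sum_{y\in\mathcal E}\frac{\omega(S)}{\pi|\Delta(y)|},\qquad\Omega_2=\sum_{y\in\mathcal E}\Big(\frac{\omega(S)}{\pi|\Delta(y)|}\Big)^2.$$

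In (T₁), the denominators $|\Delta|$ cancel the Jacobians. By Lemma 7 and the fourth-moment bound in Lemma 6, the restriction on $|\Delta|$ then changes the integrals by $o(1)$. Lemmas 5 and 6 give

$$\mathbb E\Omega\to M:=\frac{1-\chi}{|1-\gamma|}\neq0,\qquad\mathbb E(\Omega^2-\Omega_2)\to\frac{M_T}{(1-\gamma)^2(1-\lambda)}.$$

The second limit uses the fact that any two distinct elements of $\mathcal E$ form an admissible pair.

On $\mathcal E$ we have $\pi|\Delta|\ge e^{n(\Theta-2\varepsilon)}$. Therefore

$$\mathbb E\Omega_2\le e^{-n(\Theta-2\varepsilon)}\int\mathbb E_y[\omega(S)^2]\,dQ_1=O\big(e^{-n(\Theta-2\varepsilon)}\big).$$

It follows that

$$\mathbb E(\Omega-M)^2\to\frac{M_T}{(1-\gamma)^2(1-\lambda)}-M^2,$$

and the right side tends to zero as $T\to\infty$.

By Chebyshev's inequality, $|\Omega|\ge|M|/2$ with limiting probability as close to one as we wish, provided $T$ is large. By Markov's inequality, $\Omega_2\le e^{-n(\Theta-3\varepsilon)}$ whp. On both events, the Cauchy-Schwarz inequality gives

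$$|\mathcal E|\ge\Omega^2/\Omega_2\ge\tfrac14M^2e^{n(\Theta-3\varepsilon)}.$$

The set $\mathcal E$ does not depend on $T$, so this bound holds whp.

In the closed economy, Lemmas 2 and 3 give $\mathbb EN\le e^{n\Theta+o(n)}$. Markov's inequality supplies the matching upper bound. ∎

The results on the open economy also apply to a random complementarity problem in its more usual scaling.

**Corollary 1** *Fix $\mu\ge0$ and consider* $\mathrm{LCP}\big(-\mathbf 1,\ I-W+\frac\mu n\mathbf 1\mathbf 1^T\big)$, *with $b$ and $\chi$ as in the open economy. If $\sigma<\sqrt2$, it has exactly one solution whp. If $\sigma>\sqrt2$ and $\mu>b/m_1(b)$, it has at least $e^{n\Theta(\chi)-o(n)}$ solutions whp.*

**Proof.** As in Lemma 1, its solutions correspond to those of (2) with $\mu\,\mathbf 1\cdot\rho/n-a>0$. For $\sigma<\sqrt2$, the unique solution of (2) has $a=-1$ whp, because $b(g)<0$ on the event $\mathcal A$. For $\sigma>\sqrt2$, typical solutions have $a=1$ and $\mathbf 1\cdot\rho/n\to m_1(b)/b$. ∎

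## 6 Ricardo's order of cultivation

For Ricardo (1817), the extent of demand determines which lands are cultivated. In the closed economy this is true at a zero rate of profit, where the lands are ranked by their labour costs. Sraffa (1960) noted that the ranking depends on distribution. Examples of multiple equilibria with scarce resources are known (D'Agata, 1983; Freni, 2016). Erreygers (1995) gave the determinant criterion for uniqueness, and Bidard and Erreygers (1998) and Bidard (2012) established oddity. Schefold (2013) used random technologies to argue that the paradoxes of capital theory are rare in large systems.

Theorems 1 and 3 measure how far Ricardo's picture survives in one such family of technologies. Below the threshold the equilibria are few, and growing demand leads through all of them, although antitone moves persist for every $\sigma>0$. For these economies, this settles the question on reachable equilibria with which Bidard (2012) ends. Above the threshold, the same demand is compatible with exponentially many substantially different patterns of cultivation.

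The open economy lies in the domain $\mathcal D$ where the existence theorem of Dantzig and Manne (1974) and Bidard's oddity theorem apply. The closed economy does not, since $\mathcal D$ then contains only demands of order at most $\sqrt n$. Existence is thus part of what Theorems 1 and 3 prove.

The problem in Corollary 1 also describes the uninvadable equilibria of a Lotka-Volterra system. The value $\sqrt2$ was predicted by nonrigorous methods of statistical physics (Opper and Diederich, 1992; Bunin, 2017). Ros, Roy, Biroli, Bunin and Turner (2023) computed the typical number of equilibria above it by the replica method. Clenet, Massol and Najim (2023) proved uniqueness in the range $\sigma<1/\sqrt2$, where the symmetric part of $I-W$ is positive definite. We know of no earlier proof of uniqueness up to $\sqrt2$, or of exponential multiplicity with high probability beyond it.

Mean numbers of equilibria were obtained by McLennan and Berg (2005) for bimatrix games, and by Fyodorov and Khoruzhenko (2016) for smooth random vector fields. The exponent $\Theta$ has the same origin as that of Fyodorov and Khoruzhenko, namely the circular law. Second moments in the Kac-Rice formula were used for spherical models by Subag (2017) and Kivimae (2024). The weight $\omega$ removes fluctuations due to short cycles, as does the small subgraph conditioning of Robinson and Wormald (1992). Bordenave, Chafaï and García-Zelada (2022) studied the low-order coefficients of $\det(I-tW)$. The selection of cells in Theorem 3 is Matérn's thinning.

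## 7 Conclusion

The signs which make the number of equilibria odd conceal its size. Once the determinant behind them is truncated, the signed count measures that size in a typical Gaussian economy. Three questions remain. The first concerns the critical case and demands beyond the ceiling $\kappa=1$. The second is whether the thresholds persist for other distributions of the coefficients. The third is what proportion of the equilibria the Ricardo-Lemke algorithm reaches above the threshold.
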